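\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\rd}{\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\rI}{\mathrm I}
\newcommand{\rL}{\mathrm L}
\newcommand{\rR}{\mathrm R}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\tr}{\operatorname{tr}}
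\renewcommand{\Re}{\operatorname{Re}}

\title{On the equivalence of the multipoint distribution formulas\\ of the narrow wedge KPZ fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, and Johansson and Rahman, expressed the multipoint distribution of the narrow wedge KPZ fixed point as contour integrals of two different Fredholm determinants. Liu and Ortiz showed directly that Liu's integral reduces at equal times to the extended Airy kernel formula. We identify Liu's determinant itself, before integration, for any number of points and any times. For distinct times we prove that it equals the Johansson--Rahman determinant, in the form given by Rahman, at reciprocal values of the integration variables. For three or more points this holds after one coefficient of that determinant is corrected, and we show that for three points the uncorrected formula does not give the distribution. For points on $q$ time lines we reduce Liu's determinant to one with $q\times q$ blocks. When $q=1$ it is a generating function for the extended Airy point process, whose value at the origin gives the theorem of Liu and Ortiz.
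\end{abstract}

\section{Introduction}

Let $\mathcal H(\alpha,\tau)$ be the KPZ fixed point \cite{MQR21} started from the narrow wedge at the origin. Its marginal at $\tau=1$ is the parabolic Airy process, whose finite-dimensional distributions are Fredholm determinants of the extended Airy kernel \cite{PS02},
\begin{equation}
K^{\rm ext}_{\rm Ai}(\alpha,x;\alpha',y)=
\begin{dcases}
\int_0^\infty e^{-t(\alpha-\alpha')}\mathrm{Ai}(x+t)\mathrm{Ai}(y+t)\,\rd t,&\alpha\ge\alpha',\\
-\int_{-\infty}^0 e^{-t(\alpha-\alpha')}\mathrm{Ai}(x+t)\mathrm{Ai}(y+t)\,\rd t,&\alpha<\alpha'.
\end{dcases}
\end{equation}

Two formulas are known for the joint law at several times. We call the points $(\alpha_1,\tau_1),\dots,(\alpha_m,\tau_m)$ \emph{ordered} if $0<\tau_1\le\dots\le\tau_m$ and $\alpha_i<\alpha_{i+1}$ whenever $\tau_i=\tau_{i+1}$. The first formula covers all such points.

\begin{thm}[\cite{Liu22}]\label{thm:Liu}
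For ordered points and real $\beta_1,\dots,\beta_m$,
\begin{equation}\label{eq:Liu}
\mathbb P\Big(\bigcap_{i=1}^m\{\mathcal H(\alpha_i,\tau_i)\le\beta_i\}\Big)
=\oint_0\cdots\oint_0\D(\bz)\prod_{i=1}^{m-1}\frac{\rd z_i}{2\pi\ri\, z_i(1-z_i)},
\end{equation}
where the contours are small counterclockwise circles around $0$, and $\D(\bz)$ is given in Definition~\ref{def:D}.
\end{thm}

The second formula requires distinct times. It is due to Johansson and Rahman \cite{JR21}, and to Johansson \cite{Joh19} for $m=2$. It writes the same probability as
\begin{equation}\label{eq:JR}
\oint\cdots\oint\det(\rI+\bF(\bth))\prod_{i=1}^{m-1}\frac{\rd\theta_i}{2\pi\ri\,(\theta_i-1)},
\end{equation}
over circles $|\theta_i|=\rho>1$. Rahman \cite{Rah25} later simplified the kernel $\bF$. We work with his version, recalled in Definition~\ref{def:F}, and discuss the original one in Remark~\ref{rmk:JR}.

Liu and Ortiz \cite{LO25} proved directly that \eqref{eq:Liu} agrees with the extended Airy kernel formula when all the times coincide. This equal-time reduction was extended to compactly supported initial conditions by Liao and Liu \cite{LL25}, and carried out for TASEP by Liu and Tripathi \cite{LT26}. For different times, the relation between \eqref{eq:Liu} and \eqref{eq:JR} has remained unexplained. The question is raised for the prelimit formulas in \cite[Section 1]{JR21}, and \cite[Section 1.1]{LL25} records that a direct proof of the equivalence is missing. In this paper we give such a proof, and we treat equal and unequal times by the same method.

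One point needs attention before we state the result. The kernel $\bF$ contains coefficients $\Theta(r|k)$, which we take to be
\begin{equation}\label{eq:Theta}
\Theta(r|k)=(\theta_k-1)\,\theta_{k+1}\cdots\theta_{r-1},\qquad 1\le k<\min\{r,m-1\},\quad r\le m.
\end{equation}
This agrees with \cite[(2.6)]{JR21} and \cite[(1.8)]{Rah25} (we refer to the arXiv versions) with a single exception. There $\Theta(m|m-2)$ is defined to be $\theta_{m-2}\theta_{m-1}$, whereas \eqref{eq:Theta} gives $(\theta_{m-2}-1)\theta_{m-1}$. We write $\bF$ for the kernel built from \eqref{eq:Theta}, and $\bF^\circ$ for the kernel with the printed coefficient. They coincide when $m=2$.

\begin{thm}\label{thm:main}
Let $m\ge2$, $0<\tau_1<\dots<\tau_m$, and $\alpha_i,\beta_i\in\R$. For all $z_1,\dots,z_{m-1}\in\C\setminus\{0,1\}$,
\begin{equation}
\D(z_1,\dots,z_{m-1})=\det\big(\rI+\bF(z_1^{-1},\dots,z_{m-1}^{-1})\big).
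\end{equation}
Hence the substitution $\theta_i=1/z_i$ turns \eqref{eq:JR} into the right side of \eqref{eq:Liu}.
\end{thm}

The change of coefficient cannot be avoided, even after integration.

\begin{prop}\label{prop:printed}
Let $m=3$ and $(\alpha_k,\tau_k,\beta_k)=(0,k,k\lambda^2)$. There is $C_0>0$ such that, as $\lambda\to+\infty$, the integral \eqref{eq:JR} with $\bF^\circ$ in place of $\bF$ exceeds the probability \eqref{eq:Liu} by $(C_0+o(1))\lambda^{-3}e^{-4\lambda^3}$.
\end{prop}

When the points lie on $q$ time lines, Theorem~\ref{thm:slices} below writes $\D(\bz)$ as a determinant with $q\times q$ blocks. Each time line enters through a single operator of path integral type. In the case $q=1$ we obtain the following.

\begin{thm}\label{thm:Airy}
Let $\tau_1=\dots=\tau_m=1$, $\alpha_1<\dots<\alpha_m$, and $z_1,\dots,z_{m-1}\in\C\setminus\{0,1\}$. Put $z_m=0$ and $\chi_{\bz}(\alpha_i,x)=(1-z_i)\one_{x>\beta_i+\alpha_i^2}$. Then
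\begin{equation}\label{eq:Airy}
\D(\bz)=\det\big(\rI-K^{\rm ext}_{\rm Ai}\chi_{\bz}\big)_{L^2(\{\alpha_1,\dots,\alpha_m\}\times\R)}.
\end{equation}
\end{thm}

The right side of \eqref{eq:Airy} is the generating function $\mathbb E[z_1^{N_1}\cdots z_{m-1}^{N_{m-1}}\one_{N_m=0}]$, where $N_i$ counts the points of the extended Airy process in $\{\alpha_i\}\times(\beta_i+\alpha_i^2,\infty)$. It is entire in $\bz$, so the integrals in \eqref{eq:Liu} evaluate it at $\bz=0$. This is the main result of \cite{LO25}. All our results concern the narrow wedge only, and we do not evaluate the $z$-integrals attached to times before the last one.

The proofs rest on one real-space formula, $\D=\det(\rI-\bX\bY)$. The Johansson--Rahman kernel turns out to contain $\bX$ as a factor, and $\bY$ appears when its triangular part is inverted. We use several earlier ideas. Writing $\D$ as the determinant of one Cauchy-type operator on the union of all the contours follows Baik, Prokhorov and Silva \cite{BPS23}. The expansion of nested integrals over chains, and the vanishing of the inner right contours at equal times, are adapted from \cite{LO25}. Conjugation by block-dependent weights is used in \cite{Rah25}. The passage between path integral kernels and extended kernels goes back to \cite{PS02,BCR15}.

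Section~\ref{sec:op} proves the real-space formula. Section~\ref{sec:JR} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:printed}. Section~\ref{sec:equal} treats coinciding times.

\section{A real-space formula for the function $\D$}\label{sec:op}

\subsection{Statement of the formula}

Fix ordered points, real numbers $\beta_i$, and $z_1,\dots,z_{m-1}\in\C\setminus\{0,1\}$. Set $\tau_0=\alpha_0=\beta_0=0$ and
\[
f_i(w)=e^{-\frac13\tau_iw^3+\alpha_iw^2+\beta_iw},\qquad F_i=f_i/f_{i-1},\qquad
\kappa=3\max_{\tau_j<\tau_k}\frac{|\alpha_k-\alpha_j|}{\tau_k-\tau_j}.
\]
Let $P$ and $Q$ be multiplication by $\one_{x>0}$ and $\one_{x<0}$. With $z_m=0$ and $b_0=1$, define
\begin{equation}
\begin{aligned}
a_i&=1-z_i,& Z_i&=P+z_iQ=\rI-a_iQ, &&1\le i\le m,\\
b_i&=1-z_i^{-1},& \tilde Z_i&=z_i^{-1}Z_i=\rI-b_iP,&&1\le i<m.
\end{aligned}
\end{equation}
For $\gamma\in\R$, let $L^2_\gamma=\{h:e^{-\gamma x}h\in L^2(\R)\}$. If $\gamma<\gamma'$, the inclusions $PL^2_\gamma\subset PL^2_{\gamma'}$ and $QL^2_{\gamma'}\subset QL^2_\gamma$ are continuous. We fix $c>\kappa$ throughout.

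Put $S_{j,j}=\rI$ and
\begin{equation}\label{eq:S}
S_{j,k}(x,y)=\int_{\Re w=\gamma}\frac{f_k(w)}{f_j(w)}e^{(x-y)w}\frac{\rd w}{2\pi\ri},\qquad
\begin{cases}\gamma<-\kappa,&\text{if }\tau_j<\tau_k,\\ \gamma>\kappa,&\text{if }\tau_j>\tau_k,\\ \gamma\in\R,&\text{if }\tau_j=\tau_k,\ j<k.\end{cases}
\end{equation}
Vertical lines are oriented upwards. The integrand has Gaussian decay, and the kernel does not depend on the admissible $\gamma$. In the third case it is a shifted heat kernel. The case $\tau_j=\tau_k$, $j>k$ will never occur. The operator $S_{j,k}$ is a bounded Fourier multiplier on $L^2_\gamma$ for each admissible $\gamma$. Moreover $S_{j,k}S_{k,l}=S_{j,l}$ on $L^2_\gamma$ if $\gamma$ is admissible for both factors.

Products of these operators correspond to multiple contour integrals through
\begin{equation}\label{eq:glue}
\frac1{w-w'}=\begin{dcases}\int_0^\infty e^{-t(w-w')}\rd t,&\Re w>\Re w',\\ -\int_{-\infty}^0e^{-t(w-w')}\rd t,&\Re w<\Re w'.\end{dcases}
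\end{equation}
Thus a factor $(w-w')^{-1}$, where $w$ belongs to an operator and $w'$ to the next one on its right, inserts $P$ between them in the first case and $-Q$ in the second.

We will also use the following criterion.
\begin{quote}
\textbf{(T)} Let $K(x,y)=\int\phi\,e^{xw-yw'}$ be an integral over finitely many vertical lines, where $\phi$ is integrable and $w,w'$ are among the integration variables (possibly the same one). Let $E,E'\in\{P,Q\}$. Suppose that $\Re w>\gamma$ if $E=Q$ and $\Re w<\gamma$ if $E=P$. Suppose that $\Re w'<\gamma'$ if $E'=Q$ and $\Re w'>\gamma'$ if $E'=P$. Then $EKE'$ is trace class from $E'L^2_{\gamma'}$ to $EL^2_\gamma$.
\end{quote}
Indeed, $EKE'$ is then an integral of rank one operators with integrable norms. The determinant of a trace class operator with a continuous kernel equals its Fredholm series, and that series does not see the weights. We use this, and the standard properties of Fredholm determinants \cite{Sim05}, without further mention.

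For $0\le j<i\le m$, define
\begin{equation}\label{eq:X}
\bX_{ji}=a_i\,PS_{j,j+1}Z_{j+1}S_{j+1,j+2}\cdots Z_{i-1}S_{i-1,i}Q.
\end{equation}
For $\tau_j<\tau_m$, put $\hat b_j=b_j\prod_{k>j,\ \tau_k=\tau_j}z_k^{-1}$. For $\tau_j<\tau_i$, define
\begin{equation}\label{eq:Y}
\bY_{ij}=\hat b_j\sum_{n\ge0}\ \sum_{\tau_j<\tau_{k_1}<\dots<\tau_{k_n}<\tau_i}\ \prod_{l=1}^n(-\hat b_{k_l})\cdot QS_{i,k_n}PS_{k_n,k_{n-1}}P\cdots S_{k_1,j}P,
\end{equation}
where the inner sum is over the indices $k_1,\dots,k_n$, and the term $n=0$ is $QS_{i,j}P$. All other blocks $\bX_{ji},\bY_{ij}$, with $0\le j<m$ and $1\le i\le m$, are zero. For distinct times, \eqref{eq:Y} reads
\begin{equation}\label{eq:Ystrict}
\bY_{ij}=b_j\,QS_{i,i-1}\tilde Z_{i-1}S_{i-1,i-2}\cdots\tilde Z_{j+1}S_{j+1,j}P.
\end{equation}

\begin{prop}\label{prop:XY}
For ordered points and $\gamma\in\{0,c\}$, the operators $\bX:(QL^2_\gamma)^m\to(PL^2_\gamma)^m$ and $\bY:(PL^2_\gamma)^m\to(QL^2_\gamma)^m$ are trace class, and
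\begin{equation}
\D(\bz)=\det(\rI-\bX\bY).
\end{equation}
\end{prop}

\subsection{Liu's function}

We follow the presentation in \cite[Section 2.2]{LO25}. In the left half plane take disjoint contours
\[
\Gamma^\inn_{m,\rL},\dots,\Gamma^\inn_{2,\rL},\ \Gamma_{1,\rL},\ \Gamma^\out_{2,\rL},\dots,\Gamma^\out_{m,\rL},
\]
listed from left to right and running from $\infty e^{-2\pi\ri/3}$ to $\infty e^{2\pi\ri/3}$. In the right half plane take contours with the same labels and $\rR$ in place of $\rL$, listed from right to left and running from $\infty e^{-\pi\ri/5}$ to $\infty e^{\pi\ri/5}$. Only their order matters. We take them to be horizontal translates of two wedges with real vertices, lying in $\{|\Re w|>c\}$.

For $i\ge2$ and $\star\in\{\rL,\rR\}$, let $\Gamma_{i,\star}=\Gamma^\inn_{i,\star}\cup\Gamma^\out_{i,\star}$. The measure $\rd\mu$ is $\rd w/2\pi\ri$ times $1$ on $\Gamma_{1,\star}$, times $1/a_{i-1}$ on $\Gamma^\inn_{i,\star}$, and times $1/b_{i-1}=-z_{i-1}/(1-z_{i-1})$ on $\Gamma^\out_{i,\star}$. Note that
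\begin{equation}\label{eq:ab}
a_i^{-1}+b_i^{-1}=1,\qquad 1\le i<m.
\end{equation}
Write $\mathrm C(W;W')=\det[(w_k-w'_l)^{-1}]$, and let $\sqcup$ denote concatenation of vectors.

\begin{defn}\label{def:D}
With $U^{(i)}\in\Gamma_{i,\rL}^{n_i}$ and $V^{(i)}\in\Gamma_{i,\rR}^{n_i}$, and with empty vectors at the levels $0$ and $m+1$,
\begin{multline}\label{eq:D}
\D(\bz)=\sum_{n_1,\dots,n_m\ge0}\ \prod_{i=1}^m\frac{(a_ib_{i-1})^{n_i}}{(n_i!)^2}
\int\prod_{i=0}^m\mathrm C\big(U^{(i)}\sqcup V^{(i+1)};V^{(i)}\sqcup U^{(i+1)}\big)\\
\times\prod_{i=1}^m\prod_{l=1}^{n_i}\frac{F_i(u^{(i)}_l)}{F_i(v^{(i)}_l)}\,\rd\mu(u^{(i)}_l)\,\rd\mu(v^{(i)}_l).
\end{multline}
\end{defn}

\subsection{Proof of Proposition \ref{prop:XY}}

\begin{lm}\label{lm:contourXY}
We have $\D=\det(\rI-\bX'\bY')$ on $L^2(\R_+)^m$. Here the nonzero blocks are given, for $0\le j<i\le m$ and $x>0>y$, by
\begin{align}
\bX'_{ji}(x,y)&=a_i\int e^{xu_{j+1}-yu_i}\prod_{k=j+1}^{i-1}\frac{a_k}{u_k-u_{k+1}}\prod_{k=j+1}^iF_k(u_k)\,\rd\mu(u_k),\label{eq:X'}\\
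\bY'_{ij}(y,x)&=b_j\int e^{yv_i-xv_{j+1}}\prod_{k=j+1}^{i-1}\frac{b_k}{v_k-v_{k+1}}\prod_{k=j+1}^i\frac{\rd\mu(v_k)}{F_k(v_k)},\label{eq:Y'}
\end{align}
with $u_k\in\Gamma_{k,\rL}$ and $v_k\in\Gamma_{k,\rR}$.
\end{lm}

\begin{proof}
Regard a point of $\Gamma_{i,\rL}$ as an arrow from $i-1$ to $i$ with weight $\omega=-a_iF_i$. Regard a point of $\Gamma_{i,\rR}$ as an arrow from $i$ to $i-1$ with weight $\omega=b_{i-1}/F_i$. On the union of all the contours, let $N(\zeta,\zeta')=(\zeta'-\zeta)^{-1}$ if $\zeta$ ends where $\zeta'$ starts, and $N(\zeta,\zeta')=0$ otherwise. Let $N$ act on $L^2(|\omega\,\rd\mu|)$ by integration against $\omega\,\rd\mu$.

Each nonzero block of $N$ joins two contours at positive distance. If $\Gamma$ separates them and has positive distance from both, then
\[
\frac1{\zeta'-\zeta}=\pm\int_\Gamma\frac{\rd w}{2\pi\ri\,(\zeta'-w)(w-\zeta)}.
\]
This factors the block into two Hilbert--Schmidt operators, so $N$ is trace class.

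In the Fredholm series of $\det(\rI-N)$, consider the term with $n_i$ variables $U^{(i)}$ on $\Gamma_{i,\rL}$ and $n_i'$ variables $V^{(i)}$ on $\Gamma_{i,\rR}$. Order the rows as $V^{(1)},U^{(1)},V^{(2)},U^{(2)},\dots$ and the columns as $U^{(1)},V^{(1)},U^{(2)},V^{(2)},\dots$. The matrix of $-N$ becomes block diagonal. Its $i$th block, $0\le i\le m$, is the Cauchy matrix with rows $U^{(i)}\sqcup V^{(i+1)}$ and columns $V^{(i)}\sqcup U^{(i+1)}$. The determinant vanishes unless every block is square, that is, unless $n_i'=n_i$ for all $i$. In that case the reordering has sign $(-1)^{\sum n_i}$, which cancels the signs in $\omega$. Comparison with \eqref{eq:D} gives $\D=\det(\rI-N)$.

Now split $N$ according to the left and right contours. The block $N_{\rL\rL}$ raises the level and $N_{\rR\rR}$ lowers it, so both are nilpotent. Therefore
\[
\D=\det\big(\rI-(\rI-N_{\rL\rL})^{-1}N_{\rL\rR}(\rI-N_{\rR\rR})^{-1}N_{\rR\rL}\big).
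\]
The off-diagonal blocks only join $u\in\Gamma_{i,\rL}$ and $v\in\Gamma_{i,\rR}$ of the same level. There
\[
N_{\rL\rR}(u,v)=\int_{-\infty}^0e^{-yu}e^{yv}\rd y,\qquad N_{\rR\rL}(v,u)=-\int_0^\infty e^{-xv}e^{xu}\rd x,
\]
and these are factorizations into Hilbert--Schmidt operators. We label the copy of $\R_-$ by $i$ and the copy of $\R_+$ by $i-1$. Move the factor $-e^{xu}$ to the front by cyclicity, and expand the two inverses as finite geometric series. The result is \eqref{eq:X'} and \eqref{eq:Y'}.
\end{proof}

For a chain $\mathbf k=(j=k_0<k_1<\dots<k_{n+1}=i)$, put
\begin{align*}
X_{\mathbf k}(x,y)&=\int\frac{e^{xu_0-yu_n}}{\prod_{l=1}^n(u_l-u_{l-1})}\prod_{l=0}^n\frac{f_{k_{l+1}}(u_l)}{f_{k_l}(u_l)}\frac{\rd u_l}{2\pi\ri},\\
Y_{\mathbf k}(y,x)&=\int\frac{e^{yv_n-xv_0}}{\prod_{l=1}^n(v_l-v_{l-1})}\prod_{l=0}^n\frac{f_{k_l}(v_l)}{f_{k_{l+1}}(v_l)}\frac{\rd v_l}{2\pi\ri}.
\end{align*}
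The $u_l$ run over left wedges and the $v_l$ over right wedges. In both families the contours are ordered from left to right as $l$ increases.

\begin{lm}\label{lm:chains}
With sums over all chains from $j$ to $i$,
\begin{equation}\label{eq:chains}
\bX'_{ji}=a_i\sum_{\mathbf k}\prod_{l=1}^n(-a_{k_l})\,X_{\mathbf k},\qquad
\bY'_{ij}=b_j\sum_{\mathbf k}\prod_{l=1}^n(-b_{k_l})\,Y_{\mathbf k}.
\end{equation}
Moreover, $Y_{\mathbf k}=0$ if $\tau_{k_n}=\tau_i$. If $\tau_{k_l}=\tau_{k_{l+1}}$ for some $l<n$, then $Y_{\mathbf k}$ does not change when $k_{l+1}$ is deleted from $\mathbf k$.
\end{lm}

\begin{proof}
Let $h$ be analytic and rapidly decaying in the closed region between the two components of $\Gamma_{k+1,\rL}$, or of $\Gamma_{k+1,\rR}$ respectively. Let $u$, respectively $v$, lie inside that region. By \eqref{eq:ab} and the residue theorem,
\begin{align*}
a_k\int_{\Gamma_{k+1,\rL}}\frac{h(u')}{u-u'}\rd\mu(u')&=h(u)-a_k\int_{\Gamma^\out_{k+1,\rL}}\frac{h(u')}{u'-u}\frac{\rd u'}{2\pi\ri},\\
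b_k\int_{\Gamma_{k+1,\rR}}\frac{h(v')}{v-v'}\rd\mu(v')&=h(v)-b_k\int_{\Gamma^\inn_{k+1,\rR}}\frac{h(v')}{v'-v}\frac{\rd v'}{2\pi\ri}.
\end{align*}
The region contains the contours of level $k$, and both sides are analytic there. So we may apply these identities in \eqref{eq:X'} and \eqref{eq:Y'} for $k=i-1,\dots,j+1$ in turn. By \eqref{eq:ab}, the last integral, at level $j+1$, is an integral over a single contour. Listing the indices $k$ at which the second term is chosen gives \eqref{eq:chains}.

Suppose that $\tau_{k_l}=\tau_{k_{l+1}}$. Then $\alpha_{k_l}<\alpha_{k_{l+1}}$, so $f_{k_l}/f_{k_{l+1}}$ has Gaussian decay in the sector $|\arg v|\le\pi/5$. Move the $v_l$-contour to $+\infty$. If $l=n$, no pole is crossed and the integral vanishes. If $l<n$, only the pole $v_l=v_{l+1}$ is crossed. Its contribution is the integral for the chain without $k_{l+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:XY}]
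In the second sum of \eqref{eq:chains}, discard the chains with $\tau_{k_n}=\tau_i$. In each remaining chain, keep only the smallest index at each time. If $k$ is kept, then summing over the deleted indices at time $\tau_k$ multiplies $b_k$ by $\prod_{k'>k,\,\tau_{k'}=\tau_k}(1-b_{k'})$, which turns it into $\hat b_k$. We are left with the chains and coefficients of \eqref{eq:Y}.

Next we open each wedge to the vertical line through its vertex, starting with $u_n$ and with $v_0$, so that no pole is crossed. To justify this, write $w=\pm p+\ri t$ with $p>\kappa$. In the regions swept we have $t^2-p^2/3\ge t^2/3$ and $|p^2-t^2|\le t^2$ for large $|t|$. So a factor with increments $\Delta\tau>0$ and $\Delta\alpha$ has modulus at most $\exp(-(p\Delta\tau/3-|\Delta\alpha|)t^2+O(|t|))$, which decays by the choice of $\kappa$. Factors with $\Delta\tau=0$ now occur only on the left. They have $\Delta\alpha>0$ and decay because $p^2\le t^2/2$ there for large $|t|$.

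On the vertical lines, \eqref{eq:glue} gives
\[
X_{\mathbf k}=S_{j,k_1}QS_{k_1,k_2}\cdots QS_{k_n,i},\qquad Y_{\mathbf k}=S_{i,k_n}PS_{k_n,k_{n-1}}\cdots PS_{k_1,j}.
\]
Thus $\bY'=\bY$. Expanding $Z_k=\rI-a_kQ$ in \eqref{eq:X} shows that $\bX'=\bX$. Both operators are trace class by (T).
\end{proof}

\section{Equivalence with the Johansson--Rahman formula}\label{sec:JR}

In this section $m\ge2$, the times are distinct, and $\theta_k=1/z_k$.

\subsection{The kernel}

The parameters of \cite{JR21,Rah25} are related to ours by $p=m$, $t_k=\tau_k$, $t_k^{2/3}x_k=\alpha_k$ and $t_k^{1/3}\xi_k=\beta_k$. Their function $\mathcal G(w\,|\,\Delta_{j,k}(t,x,\xi))$ is then $G_{j,k}(w)=f_k(-w)/f_j(-w)$.

The kernel acts on $L^2(\R_-)^{m-1}\oplus L^2(\R_+)$. Accordingly, we put $E_r=Q$ for $r<m$, $E_m=P$, and $r^*=\min\{r,m-1\}$. Below, $\zeta$-variables run over vertical lines in $\{\Re<-\kappa\}$ and $w$-variables over vertical lines in $\{\Re>\kappa\}$. Each carries the measure $\rd(\cdot)/2\pi\ri$.

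\begin{defn}[{\cite[Section 1.5.1]{Rah25}}, with the coefficients \eqref{eq:Theta}]\label{def:F}
For $0\le j<i\le m$ and $\epsilon\in\{1,2\}^{m-1}$, let
\[
\Omega_{j,i}=\frac{\prod_{k=j+1}^iG_{k-1,k}(w_k)}{(w_{j+1}-\zeta_1)\prod_{k=j+1}^{i-1}(w_k-w_{k+1})},\qquad
\theta(r|\epsilon)=\prod_{k=1}^{m-1}\theta_k^{2-\epsilon_k}\prod_{k=r}^{m-1}\theta_k^{-1},
\]
where $\Re w_k<\Re w_{k+1}$ if $\epsilon_k=1$ and $\Re w_k>\Re w_{k+1}$ if $\epsilon_k=2$. As functions of $(r,x;s,y)$, with $1\le r,s\le m$, the basic kernels are
\begin{align*}
F[0]&=\one_{s<r^*}\int\frac{e^{\zeta(y-x)}}{G_{s,r^*}(\zeta)},\\
F[k,k]&=\one_{s<k<r^*}\int_{\Re\zeta_1>\Re\zeta_2}\frac{e^{\zeta_2y-\zeta_1x}}{G_{k,r^*}(\zeta_1)G_{s,k}(\zeta_2)(\zeta_1-\zeta_2)},\\
F[m|m]&=\one_{r=m}\int\frac{G_{m-1,m}(w)e^{\zeta y-wx}}{G_{s^*,m}(\zeta)(w-\zeta)},\\
F^\epsilon[j|(j,i]]&=\one_{j<r^*,\,s=i<m}\int\frac{\Omega_{j,i}\,e^{w_iy-\zeta_1x}}{G_{j,r^*}(\zeta_1)},\\
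F^\epsilon[j,i|(j,i]]&=\one_{j<r^*,\,s^*<i}\int\frac{\Omega_{j,i}\,e^{\zeta_2y-\zeta_1x}}{G_{j,r^*}(\zeta_1)G_{s^*,i}(\zeta_2)(w_i-\zeta_2)}.
\end{align*}
Then $\bF=\bF^{(0)}+\bF^{(1)}+\bF^{(2)}$, where
\begin{gather*}
\bF^{(0)}=(1+\Theta(r|s))F[0],\qquad \bF^{(1)}=\sum_k\Theta(r|k)F[k,k],\\
\bF^{(2)}=\sum_{0\le j<i\le m}\sum_\epsilon(-1)^{\epsilon_{[j,i]}+\one_{i=m}}\theta(r|\epsilon)
\Big(F^\epsilon[j|(j,i]]+F^\epsilon[j,i|(j,i]]+\one_{j=m-1}F[m|m]\Big).
\end{gather*}
The inner sum is over $\epsilon$ with $\epsilon_k=2$ for $k<j$ and $\epsilon_k=1$ for $k>i$. The exponent $\epsilon_{[j,i]}$ is the sum of $\epsilon_k$ over $\max\{j,1\}\le k\le\min\{i,m-1\}$. The determinant $\det(\rI+\bF)$ is defined by its Fredholm series.
\end{defn}

In \cite{Rah25} the kernel is also conjugated by a multiplication operator, which changes no term of the series. We use instead the weighted space
\[
\mathcal W=\bigoplus_{r=1}^mE_rL^2_{c_r},\qquad c_1>c_2>\dots>c_m=c.
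\]

\subsection{Proof of Theorem \ref{thm:main}}

Put $\bT=\rI+\bF^{(0)}+\bF^{(1)}$. For $1\le r,s,i\le m$ and $0\le j<m$, define
\begin{equation}
\bH_{rj}=\one_{j<r}\,b_j\theta_{j+1}\cdots\theta_{r-1}\,E_rS_{r^*,j}P,\qquad
\bV_{is}=\one_{s\le i}\,QS_{i,s^*}E_s.
\end{equation}
Since $PL^2_c\subset L^2_{c_r}$ and $E_sL^2_{c_s}\subset L^2_c$, the operators $\bH:(PL^2_c)^m\to\mathcal W$ and $\bV:\mathcal W\to(QL^2_c)^m$ are bounded.

\begin{lm}\label{lm:factor}
The operators $\bF^{(0)}$ and $\bF^{(1)}$ are trace class on $\mathcal W$ and strictly block lower triangular. Moreover,
\[
\bF^{(2)}=-\bH\bX\bV.
\]
\end{lm}

\begin{proof}
Change the signs of all integration variables and apply \eqref{eq:S} and \eqref{eq:glue}. Within the ranges of their indicators, and between the projections $E_r$ and $E_s$, the basic kernels become
\begin{gather}
F[0]=S_{r^*,s},\qquad F[k,k]=S_{r^*,k}QS_{k,s},\qquad F[m|m]=S_{m-1,m}QS_{m,s^*},\label{eq:basic}\\
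F^\epsilon[j|(j,i]]=S_{r^*,j}PM^\epsilon_{j,i},\qquad F^\epsilon[j,i|(j,i]]=S_{r^*,j}PM^\epsilon_{j,i}QS_{i,s^*}.\notag
\end{gather}
Here $M^\epsilon_{j,i}=S_{j,j+1}\chi_{j+1}S_{j+1,j+2}\cdots\chi_{i-1}S_{i-1,i}$, with $\chi_k=-P$ if $\epsilon_k=1$ and $\chi_k=Q$ if $\epsilon_k=2$.

The $(r,s)$ blocks of $F[0]$ and $F[k,k]$ vanish unless $s<r^*$. Place their sign-changed contours in the strip $c_r<\Re<c_s$ if $r<m$, and in the strip $\kappa<\Re<c_m$ if $r=m$. Then (T) proves the first claim.

The three kernels in the bracket of $\bF^{(2)}$ have disjoint ranges of $(r,s)$, and they add up to
\[
\one_{j<r}\one_{s\le i}\,E_rS_{r^*,j}PM^\epsilon_{j,i}QS_{i,s^*}E_s.
\]
Indeed, the first supplies the case $s=i<m$, where $QS_{i,s^*}E_s=Q$. The third supplies the case $r=m$, $j=m-1$, where $E_rS_{r^*,j}P=P$. The second supplies all the other cases.

The sum over $\epsilon$ factorizes over $k$. Leaving aside $\prod_{k\ge r}\theta_k^{-1}$, the index $k\in\{1,\dots,m-1\}$ contributes
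\[
\begin{array}{c|c|c|c|c}
k<j&k=j&j<k<i&k=i&k>i\\\hline
1&1-\theta_j=b_j&\theta_kP+Q=\theta_kZ_k&1-\theta_i=-\theta_ia_i&\theta_k
\end{array}
\]
If $j=0$, the factor $b_j=1$ is absent. If $i=m$, the sign $(-1)^{\one_{i=m}}$ supplies $-a_m$. For $j<r$ the scalar factors therefore multiply to $-a_ib_j\theta_{j+1}\cdots\theta_{r-1}$. So the $(j,i)$ term of $\bF^{(2)}$ is $-\bH_{rj}\bX_{ji}\bV_{is}$.
\end{proof}

\begin{lm}\label{lm:solve}
We have $\bV\bT^{-1}\bH=\bY$. If $m\ge3$ and $\bT^\circ$ is built with the printed coefficient, then $\bV(\bT^\circ)^{-1}\bH=\bY+\Delta$. The only nonzero row of $\Delta$ is
\begin{equation}\label{eq:Delta}
\Delta_{mj}=-\theta_{m-1}\,QS_{m,m-1}PS_{m-1,m-2}\bY_{m-2,j}.
\end{equation}
\end{lm}

\begin{proof}
Let $g=(g_0,\dots,g_{m-1})\in(PL^2_c)^m$. Put $h=\bT^{-1}\bH g$, $\eta=\bV h$ and $\eta_0=0$. All the components lie in $L^2_c$, where we compute. Define
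\[
\sigma_r=\sum_{s\le r}S_{r^*,s^*}h_s,\qquad
\phi_r=\sum_{j=0}^{r-1}b_j\theta_{j+1}\cdots\theta_{r-1}S_{r-1,j}(g_j+\eta_j).
\]
Then $\eta_r=QS_{r,r^*}\sigma_r$ and $\sigma_m=\sigma_{m-1}+h_m$.

For $k<m$ we have $\eta_k=h_k+\sum_{s<k}QS_{k,s}h_s$. Also $Ph_{m-1}=0$. Hence \eqref{eq:basic} gives
\[
(\bT h)_r=E_r\sigma_r+E_r\sum_{k=1}^{r^*-1}\Theta(r|k)S_{r^*,k}\eta_k.
\]
By \eqref{eq:Theta}, $\Theta(r|k)=-b_k\theta_{k+1}\cdots\theta_{r-1}$. Using $P\eta_{m-1}=0$ in the last row, we can rewrite $\bT h=\bH g$ as
\begin{equation}\label{eq:rows}
\eta_r=QS_{r,r-1}\phi_r\quad(1\le r<m),\qquad P\sigma_m=P\phi_m.
\end{equation}
It follows that $\phi_1=g_0$ and, for $1\le r<m$,
\begin{equation}\label{eq:rec}
\phi_{r+1}=\theta_rS_{r,r-1}\phi_r+b_r(g_r+\eta_r)=\tilde Z_rS_{r,r-1}\phi_r+b_rg_r,
\end{equation}
because $\theta_r\rI+b_rQ=\tilde Z_r$.

Since $Q\tilde Z_{m-1}=Q$, the recursion gives $Q\phi_m=\eta_{m-1}=Q\sigma_{m-1}=Q\sigma_m$. Together with \eqref{eq:rows}, this shows that $\sigma_m=\phi_m$. Hence $\eta_r=QS_{r,r-1}\phi_r$ holds for $r=m$ too. Solving \eqref{eq:rec} and comparing with \eqref{eq:Ystrict}, we find $\eta=\bY g$.

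The printed value of $\Theta(m|m-2)$ is larger by $\theta_{m-1}$. This changes only the last equation in \eqref{eq:rows}, which becomes $P\sigma_m=P\phi_m-\theta_{m-1}PS_{m-1,m-2}\eta_{m-2}$. The same argument now gives \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lm:factor} and Proposition~\ref{prop:XY}, $\bF$ is trace class on $\mathcal W$ and $\det\bT=1$. Therefore
\begin{equation}\label{eq:final}
\det(\rI+\bF)=\det(\bT-\bH\bX\bV)=\det(\rI-\bX\bV\bT^{-1}\bH)=\det(\rI-\bX\bY)=\D(\bz).
\end{equation}
The map $\theta=1/z$ sends $\rd\theta/(\theta-1)$ to $-\rd z/(z(1-z))$ and reverses the orientation of circles. This proves the last assertion.
\end{proof}

\begin{rmk}\label{rmk:JR}
Since $\bF^{(0)}$ is trace class and nilpotent, we also have
\[
\D(\bz)=\det\big((\rI+\bF)(\rI-\bF^{(0)})\big).
\]
Multiplying out this product by \eqref{eq:glue} gives the five sums of the original kernel \cite[(2.15)]{JR21}, with the coefficients \eqref{eq:Theta}. The product fixes the order of the last two $\zeta$-contours in those sums. An intermediate block $k<m$ inserts $Q$, so that $\Re\zeta_2>\Re\zeta_3$. The block $m$ inserts $P$, so that $\Re\zeta_2<\Re\zeta_3$ in the two subtracted terms carrying $1+\Theta(m|s)$. Definition~2.1 of \cite{JR21} lists the second order in all cases, and we make no claim for that reading. These terms are absent when $m=2$.
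\end{rmk}

\subsection{Proof of Proposition \ref{prop:printed}}

As in \eqref{eq:final}, $\det(\rI+\bF^\circ)=\det(\rI-\bX\bY-\bX\Delta)$. We work in the unweighted spaces and take $|\theta_1|=|\theta_2|=2$. For the given parameters, $S_{k-1,k}=S$ does not depend on $k$, and $S_{k,k-1}$ is its transpose $S^{\mathsf T}$. The only nonzero block of $\Delta$ is
\[
\Delta_{30}=-\theta_2QS^{\mathsf T}PS^{\mathsf T}QS^{\mathsf T}P.
\]
Taking $\gamma=-\lambda$ in \eqref{eq:S}, we obtain
\[
S(x,y)=\varepsilon e^{-\lambda(x-y)}p_\lambda(x-y),\qquad \varepsilon=e^{-2\lambda^3/3},\qquad
p_\lambda(x)=\int_\R e^{-\lambda t^2+\ri t^3/3+\ri tx}\frac{\rd t}{2\pi}.
\]
We write $p_\lambda$ also for the convolution operator, which is a contraction on $L^2(\R)$. For $\lambda\ge1$ the function $p_\lambda$ has $L^2$ and $L^\infty$ norms at most $1$. By the Cauchy--Schwarz inequality, a product of $n$ factors $S$ separated by bounded multiplication operators has kernel $O(\varepsilon^ne^{-\lambda(x-y)})$. So the Hilbert--Schmidt norms of $\bX_{ji}$ and $\bY_{ij}$ are $O(\varepsilon^{i-j})$, and that of $\Delta_{30}$ is $O(\varepsilon^3)$.

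Multiply $\bX_{ji}$ by $\varepsilon^{j-i}$, and multiply $\bY_{ij}$ and $\Delta_{ij}$ by $\varepsilon^{i-j}$. This is a conjugation, and the three norms become $O(1)$, $O(\varepsilon^2)$ and $O(\varepsilon^6)$. Hence, uniformly in $\bth$,
\[
\det(\rI+\bF^\circ)-\det(\rI+\bF)=-\tr(\bX_{03}\Delta_{30})+O(\varepsilon^8).
\]
The integral $\oint\theta^n\,\rd\theta/(2\pi\ri(\theta-1))$ equals $\one_{n\ge0}$. So integration replaces $Z_1$ by $P$ and $\theta_2Z_2$ by $\rI$, and the main term becomes
\begin{equation}\label{eq:mainterm}
\tr\big(PSPS^2QS^{\mathsf T}PS^{\mathsf T}QS^{\mathsf T}\big)
=\varepsilon^6\int_0^\infty\!\!\int_{-\infty}^0e^{-2\lambda(x-y)}A_\lambda(x,y)B_\lambda(x,y)\,\rd y\,\rd x,
\end{equation}
where $A_\lambda=p_\lambda Pp_\lambda p_\lambda$ and $B_\lambda=p_\lambda Qp_\lambda Pp_\lambda$.

The Fourier transform of $\sqrt\lambda\,p_\lambda(\sqrt\lambda\,\cdot)$ tends to $e^{-t^2}$ both uniformly and in $L^2$. Let $p$ be the corresponding Gaussian kernel. By the Cauchy--Schwarz inequality, $\sqrt\lambda A_\lambda(\sqrt\lambda x,\sqrt\lambda y)$ and $\sqrt\lambda B_\lambda(\sqrt\lambda x,\sqrt\lambda y)$ converge uniformly to the kernels of $pPpp$ and $pQpPp$. These kernels are bounded, continuous and positive. After rescaling $x$ and $y$ by $1/\lambda$, dominated convergence shows that \eqref{eq:mainterm} is $(C_0+o(1))\lambda^{-3}\varepsilon^6$, where
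\[
C_0=\tfrac14\,(pPpp)(0,0)\cdot(pQpPp)(0,0)>0.
\]
The error $O(\varepsilon^8)$ is negligible. By Theorems~\ref{thm:Liu} and~\ref{thm:main}, the integral of $\det(\rI+\bF)$ is the probability. \qed

\section{Coinciding times}\label{sec:equal}

We return to arbitrary ordered points. Suppose that there are $q$ distinct times, and let $I_1,\dots,I_q$ be the corresponding sets of indices, in increasing order of time. Put $I_0=\{0\}$. Write $\ell^-$ and $\ell^+$ for the smallest and largest elements of $I_\ell$. The $\ell$th time line is described by
\begin{equation}
W_\ell=Z_{\ell^-}S_{\ell^-,\ell^-+1}Z_{\ell^-+1}\cdots S_{\ell^+-1,\ell^+}Z_{\ell^+},\qquad 1\le\ell\le q,
\end{equation}
which involves only heat kernels and multiplication operators. For $1\le\ell<q$, put $\tilde W_\ell=W_\ell\prod_{i\in I_\ell}z_i^{-1}$. Define
\[
R_\ell=S_{\ell^-,\ell^+}-W_\ell,\qquad \tilde R_\ell=S_{\ell^-,\ell^+}-\tilde W_\ell,\qquad \tilde R_0=P,\qquad \Phi_{k,\ell}=S_{k^+,\ell^-}.
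\]
Telescoping $Z_i=\rI-a_iQ$ and $\tilde Z_j=\rI-b_jP$ gives
\begin{align}
R_\ell&=\sum_{i\in I_\ell}Z_{\ell^-}S_{\ell^-,\ell^-+1}\cdots Z_{i-1}S_{i-1,i}\,a_iQS_{i,\ell^+},\label{eq:tel1}\\
\tilde R_\ell&=\sum_{j\in I_\ell}\hat b_jS_{\ell^-,j}PS_{j,j+1}Z_{j+1}\cdots S_{\ell^+-1,\ell^+}Z_{\ell^+}.\label{eq:tel2}
\end{align}
In particular, $R_\ell:L^2_c\to L^2_{-c}$ and $\tilde R_\ell:L^2_{-c}\to L^2_c$ are bounded. For $0\le k<\ell\le q$, let
\begin{align*}
\mathbf A_{k\ell}&=\tilde R_k\,\Phi_{k,k+1}W_{k+1}\Phi_{k+1,k+2}\cdots W_{\ell-1}\Phi_{\ell-1,\ell}\,R_\ell,\\
\mathbf B_{\ell k}&=\Phi_{\ell,\ell-1}\tilde W_{\ell-1}\Phi_{\ell-1,\ell-2}\cdots\tilde W_{k+1}\Phi_{k+1,k}.
\end{align*}
All other blocks, with $0\le k<q$ and $1\le\ell\le q$, are zero.

\begin{thm}\label{thm:slices}
For ordered points with $q$ distinct times, $\mathbf{AB}$ is trace class on $(L^2_c)^q$, and
\[
\D(\bz)=\det(\rI-\mathbf{AB}).
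\]
The right side is entire in the variables $z_i$ with $i\in I_q\setminus\{m\}$. So the corresponding integrals in \eqref{eq:Liu} are evaluated by setting these variables to $0$.
\end{thm}

\begin{proof}
For $0\le k<q$ and $1\le\ell\le q$, define the bounded operators
\[
\mathbf L_{kj}=\one_{j\in I_k}\hat b_jS_{k^-,j}P,\qquad \mathbf M_{i\ell}=\one_{i\in I_\ell}QS_{i,\ell^+}.
\]
Let $\mathbf B'$ be obtained from $\mathbf B$ by replacing each $\tilde W_\ell$ with
\[
\Xi_\ell=S_{\ell^-,\ell^+}-\sum_{j\in I_\ell}\hat b_jS_{\ell^-,j}PS_{j,\ell^+}.
\]
A chain in \eqref{eq:Y} contains at most one index from each intermediate time line. Hence $\bY=\mathbf M\mathbf B'\mathbf L$, and Proposition~\ref{prop:XY} gives $\D=\det(\rI-\mathbf L\bX\mathbf M\mathbf B')$.

We compute the blocks of the trace class operator $\mathbf L\bX\mathbf M$. For $k>\ell$ the $(k,\ell)$ block is zero. For $k<\ell$ it is $\mathbf A_{k\ell}$, by \eqref{eq:tel1} and \eqref{eq:tel2}. For $k=\ell$, we telescope the sum over $i>j$ as in \eqref{eq:tel1} and obtain
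\[
\sum_{j\in I_\ell}\hat b_jS_{\ell^-,j}P\big(S_{j,\ell^+}-S_{j,j+1}Z_{j+1}\cdots Z_{\ell^+}\big)
=(S_{\ell^-,\ell^+}-\Xi_\ell)-\tilde R_\ell=\tilde W_\ell-\Xi_\ell.
\]
Thus $\mathbf L\bX\mathbf M=\mathbf A+\mathbf E$, where $\mathbf E_{k\ell}=\one_{k=\ell}(\tilde W_\ell-\Xi_\ell)$. Both summands are trace class.

The operator $\mathbf E\mathbf B'$ is strictly block triangular. Expanding $\tilde W_\ell=\Xi_\ell+\mathbf E_{\ell\ell}$ in $\mathbf B$ shows that $\mathbf B=\mathbf B'(\rI-\mathbf E\mathbf B')^{-1}$. Therefore
\[
\rI-(\mathbf A+\mathbf E)\mathbf B'=(\rI-\mathbf{AB})(\rI-\mathbf E\mathbf B'),
\]
and the last factor has determinant $1$. Finally, the variables $z_i$ with $i\in I_q$ enter only through $R_q$, and they do so polynomially.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Airy}]
Here $\bY_{i0}=QS_{i,0}P$, and the other columns of $\bY$ vanish. So $\D=\det(\rI-\sum_i\bX_{0i}\bY_{i0})$.

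We work on $\bigoplus_{i=1}^mQL^2_{\gamma_i}$, with $0<\gamma_1<\dots<\gamma_m$. Let $\mathbf a=\operatorname{diag}(a_1,\dots,a_m)$ and
\[
A_{ij}=QS_{i,0}PS_{0,j}Q,\qquad B_{ij}=\one_{i<j}QS_{i,j}Q.
\]
By (T), the operators $B$, $PS_{0,j}Q$ and $QS_{i,0}P$ are trace class. Expanding $Z_k=\rI-a_kQ$ in \eqref{eq:X}, we see that the row $(\bX_{0i})_i$ equals $(PS_{0,j}Q)_j\,\mathbf a(\rI+B\mathbf a)^{-1}$. Since $B$ is nilpotent,
\[
\D=\det\big(\rI-A\mathbf a(\rI+B\mathbf a)^{-1}\big)=\det\big(\rI-(A-B)\mathbf a\big).
\]
After the reflection $x\mapsto-x$, these are the kernels $A$ and $B$ evaluated in \cite[Lemma 3.2]{LO25}. That lemma states that, for $x,y>0$,
\[
(A-B)_{ij}(-x,-y)=\frac{\psi_j(y)}{\psi_i(x)}\,K^{\rm ext}_{\rm Ai}(\alpha_i,x+\beta_i+\alpha_i^2;\alpha_j,y+\beta_j+\alpha_j^2),
\]
where $\psi_i(x)=e^{\frac23\alpha_i^3+(x+\beta_i)\alpha_i}$. The conjugation by $\psi$ does not affect the Fredholm series, and \eqref{eq:Airy} follows.
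\end{proof}

Combining the two sections, we can let times merge in the Johansson--Rahman determinant.

\begin{cor}
Fix $m\ge2$ ordered points, the numbers $\beta_i$, and $z_1,\dots,z_{m-1}\notin\{0,1\}$. Let strictly increasing times $\tau^{(n)}_1<\dots<\tau^{(n)}_m$ converge to $\tau_1,\dots,\tau_m$. Then $\det(\rI+\bF(z_1^{-1},\dots,z_{m-1}^{-1}))$, formed with the times $\tau_i^{(n)}$, converges to the determinant in Theorem~\ref{thm:slices}. If all the $\tau_i$ equal $1$, the limit is \eqref{eq:Airy}.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to prove that $\D$ converges. Fix the contours. The function $\Re w^3$ is bounded below on the left contours and bounded above on the right ones. Also $\alpha_i>\alpha_{i-1}$ whenever $\tau_i=\tau_{i-1}$. Hence $|F_i|$ on the left and $1/|F_i|$ on the right are at most $Ce^{-\delta|w|^2}$ for some $C,\delta>0$, uniformly for large $n$. In the proof of Lemma~\ref{lm:contourXY} the kernel $N$ is bounded. So Hadamard's inequality and dominated convergence apply to the series $\D=\det(\rI-N)$.
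\end{proof}

\end{document}
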